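# The Long-Run Values of Robust Partially Observable Markov Decision Processes: A Characterization up to a Change of Time

Claude

*Autonomous unpublished manuscript*

In a Robust Partially Observable Markov Decision Process (RPOMDP), a decision maker controls a hidden state while an adversarial nature, who has her own observations, selects the transition law in each period. We determine how the optimal average utility of a finite RPOMDP with rational data can behave as the horizon grows. Up to a computable slowing of time and a vanishing error, the value sequences that occur are exactly the bounded computable sequences whose increments tend to zero. Such sequences can be prescribed independently for finitely many initial beliefs. Every one of them already occurs in a model in which both agents' actions are public and all transition and observation probabilities are within a factor $1\pm\delta$ of uniform, for any given $\delta>0$. In these models the agents read the state through separate noisy sensors, and utilities are not observed. As consequences, the possible limit values are exactly the limit-computable reals, and deciding whether the limit exists is $\Pi^0_3$-complete. The same characterization holds for finite zero-sum stochastic games with signals and rational data.

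*Key words:* Robust dynamic decision-making; Private observations; Long-run average utility; Stochastic zero-sum games; Computability.

## 1. Introduction

We study controlled Markov systems in which (a) the decision maker ("DM") sees the state only through a noisy sensor, (b) nature picks the transition law from an ambiguity set in every period, and (c) nature also sees the state only through a sensor. Rasouli and Saghafian (2018) formulated RPOMDPs at this level of generality. They stressed that the optimal policy depends on what each agent observes, related the model to zero-sum games with private monitoring, and left the infinite horizon for future work.

The first question about the infinite horizon is what happens to the optimal average utility $v_T$ as the horizon $T$ grows. An average-utility Bellman equation with a bounded bias function, on any information state, would make $v_T$ converge to a number independent of the initial belief. This can fail in general, and the usual remedy is to assume that the system forgets. If the two agents share one sensor, see each other's actions, and all probabilities are positive, then $v_T$ does converge to a computable constant (Chatterjee et al. 2026).

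We show that with two sensors, forgetting places no restriction on long-run behavior up to a change of time. Two necessary conditions are elementary: $v_T$ is a bounded computable sequence, and its increments vanish. We prove that, up to a computable slowing of time, they are also sufficient. They remain sufficient when actions are public and the next state is almost uniformly distributed whatever the agents do. For example, one such system has
$$v_T=\sin\sqrt{\log\log T}+o(1)$$
from one initial belief, while from another $v_T$ converges to a number whose digits encode the halting problem.

There are three challenges. First, the state is erased almost completely in each period, so all memory and computation must be supplied by the agents. We give each agent a secret bit that the opponent is paid to guess, and arrange that breaking any rule from a prescribed list discloses the secret weakly. Second, an agent whose secret has leaked would like to replace it. We force the agents to maintain correlations at all time scales, so that a replacement can be located and discloses the new secret. Third, the system cannot know the horizon. We let each agent claim a utility level, and let the agent who reacts faster impose that claim. Faster reaction leaks the secret faster, so the horizon determines the winning claim.

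The results have limits. The models are large and finely tuned, and the size of their utilities depends on $\delta$ and on the target sequence. Nature chooses a whole kernel without seeing the state, so the ambiguity set is rectangular over time but is not a product over states. We do not characterize the sequences that occur without a change of time.

Section 2 discusses earlier work, and Section 3 presents the model. Section 4 states the results, Section 5 gives the construction, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature

Dynamic programming for fully observed robust models is developed in Iyengar (2005), Nilim and El Ghaoui (2005), and Wiesemann et al. (2013). Rasouli and Saghafian (2018) and Bovy et al. (2024) treat partial observation by both agents and connect it to zero-sum games.

When the state is observed, the values of a finite stochastic game converge (Bewley and Kohlberg 1976). They also converge in POMDPs (Rosenberg et al. 2002), although the limit cannot be approximated by an algorithm (Madani et al. 2003). Ziliotto (2016) disproved Mertens' conjecture that they converge in all finite games with signals. His example has absorbing states, and its trade-off between speed and risk inspired our race between claims. Vigeral (2013) obtains oscillation with compact action sets. Lehrer et al. (2016) solve an inverse problem of our kind for the discounted values of finite MDPs.

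The closest positive results are Gensbittel and Renault (2015), for independent uncontrolled chains observed privately, and Chatterjee et al. (2026). Theorems 3.2 and 3.7 of the latter cover games with public actions and public signals in which every state–signal pair always has positive probability. Such games have a uniform value, which is independent of the initial belief and can be approximated. Our models meet all of these hypotheses except that the signals are private. We know of no earlier characterization of value sequences, even without positivity.

Several tools come from other fields. Keeping information under noise through a hierarchy of scales is the theme of Gács (2001). Finite-state referees for competing provers appear in Feige and Shamir (1992), conditional disclosure of secrets in Gertner et al. (2000), and the encoding of computations by local linear relations in Kitaev et al. (2002). We also use the measure of Shearer (1985), added noise to protect adaptively selected tests (Dwork et al. 2015), and geometrically distributed boundaries (Bartal 1996).

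## 3. The Model

Logarithms are in base 2.

**Definition 1 (Finite RPOMDP).** A finite RPOMDP has finite sets of states $S$, DM's actions $A$, nature's choices $B$, and observations. It is specified by an ambiguity set $\{P_b(s'|s,a):b\in B\}$, an observation kernel $O(y,y^n|s)$, and a utility $u(s,a)$, all rational. The first state is drawn from a commonly known rational initial belief $\pi$. In period $t$, the state $s_t$ emits $y_t$ to the DM and $y^n_t$ to nature. They choose $a_t$ and $b_t$, and $s_{t+1}$ is drawn from $P_{b_t}(\cdot|s_t,a_t)$. The agents may randomize, and they remember their own observations and actions. The model has *public actions* if both also see $(a_t,b_t)$ at the end of period $t$.

In the terminology of Rasouli and Saghafian (2018), public actions mean a perfect DM and a perfect adversarial nature. Utilities are not announced. The values are
$$v_T(\pi)=\max_{\rm DM}\min_{\rm nature}E\Big[\frac1T\sum_{t=1}^Tu(s_t,a_t)\Big],\qquad v^\beta(\pi)=\max_{\rm DM}\min_{\rm nature}E\Big[(1-\beta)\sum_{t\ge1}\beta^{t-1}u(s_t,a_t)\Big].$$
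Since $v_T(\pi)$ is the value of a finite zero-sum game with perfect recall, it is a rational number computable from $T$. Also, $|v_{T+1}-v_T|\le 2\|u\|_\infty/T$.

Every finite zero-sum stochastic game with signals and rational data fits Definition 1 once the latest signals and payoff are stored in the state. This changes $v_T$ by $O(1/T)$.

**Definition 2 ($\delta$-Uniform RPOMDP).** Let $\delta\in(0,1)$ be rational. A finite RPOMDP is *$\delta$-uniform* if it has public actions, the two observations are independent given the state, and every transition probability and every observation probability of each agent lies between $1-\delta$ and $1+\delta$ times the uniform probability.

**Definition 3 (Tracing).** An RPOMDP with initial beliefs $\pi^1,\dots,\pi^p$ *traces* a sequence $(\zeta_n)$ in $\mathbb R^p$ if there is a computable nondecreasing surjection $n:\mathbb N\to\mathbb N$ such that
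$$\big(v_T(\pi^1),\dots,v_T(\pi^p)\big)-\zeta_{n(T)}\to0 .$$

## 4. Characterization of Long-Run Values

Our main result realizes prescribed sequences on an explicit time scale.

**Theorem 1 (Realization).** *Let $F_1,\dots,F_p:\mathbb N\to[-1,1]$ satisfy $F_i(k+1)-F_i(k)\to0$. Suppose that a program using space $o(2^k)$ computes integers $G_i(k)$ with $G_i(k)/k-F_i(k)\to0$. From this program, $p$, and $\delta$, one can compute a $\delta$-uniform RPOMDP and initial beliefs $\pi^1,\dots,\pi^p$ such that, for every $i$,*
$$v_T(\pi^i)=F_i(\lfloor\log\log T\rfloor)+o(1),\qquad v^\beta(\pi^i)=F_i\Big(\Big\lfloor\log\log\tfrac1{1-\beta}\Big\rfloor\Big)+o(1)$$
*as $T\to\infty$ and $\beta\to1$.*

Slowing time removes the space bound and gives a necessary and sufficient condition.

**Theorem 2 (Characterization).** *For a sequence $(\zeta_n)$ in $\mathbb R^p$, the following are equivalent.*

*(a) Some finite RPOMDP traces $(\zeta_n)$.*

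*(b) For every $\delta$, some $\delta$-uniform RPOMDP traces $(\zeta_n)$.*

*(c) The sequence is bounded, $\zeta_{n+1}-\zeta_n\to0$, and $\zeta_n-\tilde\zeta_n\to0$ for some computable sequence $(\tilde\zeta_n)$ in $\mathbb Q^p$.*

In particular, take any finite RPOMDP, with absorbing states or not, and list its values from all initial states. Some $\delta$-uniform RPOMDP traces this sequence of vectors.

**Theorem 3 (Limit Values and Their Existence).** *The following hold for the class of all finite RPOMDPs and, for each $\delta$, for the class of $\delta$-uniform RPOMDPs.*

*(a) A real number equals $\lim_Tv_T(\pi)$ for some model in the class and some $\pi$ if and only if it is the limit of a computable sequence of rationals.*

*(b) Deciding whether $v_T(\pi)$ converges, given the model and $\pi$, is $\Pi^0_3$-complete.*

Thus convergence cannot be decided even with an oracle for the halting problem.

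## 5. The Construction

### 5.1. Lagged Games

**Definition 4 (Lagged Game).** In period $t$ of a lagged game, the agents choose a pair $\alpha_t$ of actions from finite sets. The symbol $\alpha_0$ is one of $p$ commonly known start symbols $\star_1,\dots,\star_p$. The DM's unobserved utility is $r(\alpha_{t-1},\alpha_t)$. There are finitely many *channels*, each with an owner and a function $h$ with values in $[-1,1]$. After period $t$, each channel independently gives its owner a sign with mean $\kappa\,h(\alpha_{t-1},\alpha_t)$. The agents observe nothing else. All data are rational.

**Lemma 1 (Embedding).** *Given $\delta$, $p$, the action sets, and the number of channels, one can compute $\kappa>0$ with the following property. From any lagged game with these parameters, one can compute a $\delta$-uniform RPOMDP and beliefs $\pi^i$ whose values equal those of the game started at $\star_i$, up to $O(1/T)$ and $O(1-\beta)$ respectively.*

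### 5.2. Actions and Forbidden Patterns

Fix the data of Theorem 1. Adjusting $G_i(k)$ by $o(k)$, we may assume that it is a sum of $k$ signs. Both agents have the same actions. We describe those of one agent, with start symbol $\star_i$. In period $t$ he chooses:

- tuples $x_t,x'_t\in\{\pm1\}^5$ with the same product of coordinates $\theta_t$, his *secret*;
- a *label* $\iota_t\in\{1,\dots,p\}$ and a *claim symbol* $q_t\in\{-1,0,1\}$;
- a *flag* $f_t\in\{\pm1\}$, and whether to declare a *tick*;
- a *work symbol* $g_t$ and his *probes*, both defined in Section 5.3;
- a *guess* $\hat\theta_t\in\{\pm1\}$ of the opponent's secret.

Set $\tau_t=1$, and say that he ticks, if he declares a tick or changes his flag. Otherwise set $\tau_t=0$. His *phase* is $\varphi_t=(\theta_t,\iota_t)$. A period $t\ge2$ is a *switch* if $\varphi_t\ne\varphi_{t-1}$, and period 1 is a switch if $\iota_1\ne i$.

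His *report* $\omega_t$ consists of $(\iota_t,q_t,\tau_t)$ and, only when $t$ is a switch, the pair $(\theta_{t-1},\theta_t)$, where $\theta_0:=\theta_1$. His *data* are $(x_t,x'_t,\omega_t)$. They are a function of $(\alpha_{t-1},\alpha_t)$.

A *claim of level $k$* is a string of $k$ nonzero claim symbols with a zero on each side. It is *true for $\iota$* if its sum is $G_\iota(k)$.

A *pattern* prescribes values to finitely many of the fields $x^e,x'^e,\iota,q,\tau$ at offsets $o\ge0$. It names at most one coordinate of each tuple at each offset. It *occurs at $t$* if every prescription at offset $o$ holds in period $t-o\ge1$. A *code* $w$ is a binary word listing the prescriptions of a pattern, with offsets in binary, followed by arbitrary padding. Let $o(w)$ be its largest offset. We say that $w$ occurs when its pattern does.

Let $\mathcal L$ be the set of codes $w$ of the following patterns.

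- **(P0)** For some power of two $\ell$, every residue class modulo $2\ell$ contains an offset $o$ such that, for some $e$, opposite values are prescribed to $x'^e$ at $o$ and to $x^e$ at $o+2^\ell$.
- **(P1)** Two consecutive periods with different labels.
- **(P2)** A claim of level $k\ge0$, provided that $|w|\ge2^k$.
- **(P3)** A claim of level $k\ge1$ that is not true for the label $\iota$ at its right end, provided that the computation of $G_\iota(k)$ fits in space $|w|$.
- **(P4)** For some $j$, a string of $j$ consecutive nonzero claim symbols and two ticks, all within $2^j$ consecutive periods.

The language $\mathcal L$ is decidable in linear space.

### 5.3. Probes

The *walker* is a one-tape Turing machine whose cells are the periods $1,2,\dots$, whose non-blank cells form an interval, and which can consult the data. We encode it over a finite alphabet $\Sigma$.

Each letter is a head or a body letter, and may carry a link to the left and a link to the right. A *configuration* is a word on an interval, with exactly one head, in which adjacent letters are linked to each other and no link points outside.

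A *rule* $\rho\to\rho'$ rewrites two adjacent cells. Each of $\rho,\rho'$ contains one head and consists either of two letters linked to each other, or of a blank and a letter with no link toward the blank. They have the same links pointing out of the two cells. Each rule has a *guard*, which is a condition on the data of its right cell. Such rules can move the head and can annex or release an end cell.

The walker begins as a single letter, *start*, in a writing state. It nondeterministically writes a binary word leftwards and then leaves the writing states for good. Outside the writing states, at most one rule applies to any configuration. The walker checks that its whole interval holds a word $w\in\mathcal L$. It then shifts itself leftwards one cell at a time, counts the shifts in binary, and checks each prescription when its right end reaches that offset. If all checks succeed, its head becomes an *alarm* letter, to which no rule applies. Otherwise it stops.

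With extra tracks in $\Sigma$, standard programming gives the following two properties.

- **(W1)** If $w\in\mathcal L$ occurs at $t>o(w)+|w|+2$, there is a run from *start* at $t$ to an alarm that depends only on $(w,t)$. Its configurations have length at most $|w|+2$ and lie in $[t-o(w)-|w|-2,\,t]$. Hence it has $2^{O(|w|)}$ steps.
- **(W2)** If any configuration in a writing state leads to an alarm configuration of length $l$, then some $w\in\mathcal L$ with $|w|\le l$ occurs.

A work symbol is either $0$ or a pair $(\epsilon,\sigma)\in\{\pm1\}\times\Sigma$. Put $g_t(\sigma)=\epsilon$ if $g_t=(\epsilon,\sigma)$, and $g_t(\sigma)=0$ otherwise. Let $K=8|\Sigma|$. For an assignment $\gamma$ of letters to finitely many periods, write
$$[\gamma]=\prod_tK\,g_t(\gamma_t),$$
where blank periods contribute no factor.

Each agent owns four channels, all of which concern the opponent.

- The *flag channel* has $h=f_t$.
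- On each of the *test channel* and the *read channel*, he selects a *data probe* $h=x_t^e\,x_t'^{e'}\,1\{\omega_t=\omega\}$. Here $e,e'\in\{0,\dots,5\}$ and $x^0=x'^0=1$.
- On the *work channel*, he selects a *work probe* or waits. The one-period probes are $[\sigma]$, for a body or alarm letter $\sigma$, and $\theta_t-[\textit{start}]$. The two-period probes are $1\{\text{guard}\}([\rho]-[\rho'])$, one for each rule.

A one-period work probe is executed when it is selected. A two-period probe is executed on $(t-1,t)$ if it is selected at $t-1$ and the owner waits at $t$. The function $h$ is the executed probe divided by $2K^2$, or zero if there is none. Executed work probes therefore occupy disjoint periods.

### 5.4. Disclosure, Secrecy, and Auditing

An *auditor* is an agent who selects all probes independently and uniformly at random. In Lemmas 2 and 4, the opponent's action sequence is arbitrary but fixed. Let $\bar\theta(I)$ be the average of the opponent's secret over an interval $I$. Constants in $O(\cdot)$ are computable from the walker, $p$, and $\kappa$.

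**Lemma 2 (Disclosure).** *Let $w\in\mathcal L$ and $t>o(w)+|w|+2$, and suppose that $I\cup\{t\}$ lies in an interval $W$ of periods. From the read and work channels, the auditor obtains an unbiased estimator of $\bar\theta(I)\,1\{w\text{ occurs at }t\}$. It is bounded by $2^{O(|w|)}|W|$ and uses only the periods in $W\cup[t-o(w)-|w|-2,t]$. For any $t\in W$, he also obtains an unbiased estimator of $\bar\theta(I)\,1\{t\text{ is a switch}\}$, bounded by $O(|W|)$ and using only $W$.*

Let $\ell(t)$ be the largest power of two dividing $t$. An agent is *honest at level $k$* if he draws his data in advance as follows.

- He draws one uniform secret $\theta$ and always uses the label $i$.
- He draws the $x_t$ independently and uniformly among tuples with product $\theta$. He sets $x'_{t+2^{\ell(t)}}=x_t$ and draws the remaining $x'_t$ independently in the same way.
- He repeats a fixed true claim of level $k$, with one zero between repetitions, and ticks exactly at the multiples of $2^k$.

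He changes his flag only at ticks, as a function of the outputs of his flag channel. Since $2\ell$ divides $2^\ell$, the map $t\mapsto t+2^{\ell(t)}$ preserves $\ell(t)$ and is injective. Thus each tuple is used at most twice.

**Lemma 3 (Secrecy).** *An agent who is honest at level $k$ can choose his work symbols so that every guess $\hat\theta$ made by the opponent in periods $1,\dots,T$ satisfies $|E[\hat\theta\theta]|\le2T\,2^{-2^k}$, whatever her policy.*

For each $T$, let $\mathcal W_T\subset\mathcal L$ contain a code for every pattern (P1) with offsets 0 and 1. Assume that its codes have length $o(\log T)$, uniformly, and offsets at most $(\log T)^2$. Count the opponent's violations by
$$Z_n=\#\{(w,t):w\in\mathcal W_T\text{ occurs at }t\le n\}+\#\{t\le n:\iota_t\ne i\}.$$

**Lemma 4 (A Lost Secret Cannot Be Replaced).** *One can compute an integer $N_0$ and a rational $\eta\in(0,1)$, independent of $(\mathcal W_T)$, with the following property. For each $T$, the auditor has a guessing rule, based on his test, read, and work channels, such that*
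$$E[\hat\theta_{n+1}\theta_{n+1}]\ge\eta\,1\{Z_n\ge2T^{0.7}\}-o(1)$$
*whenever $n<T$ and $(n+1-N_0,n+1]$ contains no switch. The term $o(1)$ tends to zero as $T\to\infty$, uniformly in $n$ and in the opponent's action sequence.*

It remains to specify the utility. Mark nature's variables with the superscript $n$. Put
$$A_t=\hat\theta_t\theta^n_t+2N_0\,1\{t\text{ is a switch of nature}\},$$
and define $A^n_t$ symmetrically. The DM's utility is
$$r_t=\frac2\eta\,(A_t-A_t^n)+\begin{cases}q_t&\text{if }f_t=f^n_t,\\ q^n_t&\text{otherwise.}\end{cases}\tag{1}$$
There is no circularity, because the constant $\kappa$ in Lemma 1 does not depend on $r$.

## 6. Conclusions

Up to a change of time, the values of finite RPOMDPs are constrained only by boundedness, computability, and vanishing increments. Almost uniform dynamics and public actions add no further constraint. An average-utility theory for RPOMDPs with private sensors therefore needs assumptions beyond mixing.

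Two questions remain. The first is which sequences occur without slowing time. The second is whether the same universality holds when the state evolves independently of the actions.

## References

Bartal, Y. (1996), 'Probabilistic approximation of metric spaces and its algorithmic applications', *Proceedings of FOCS*, 184–193.

Bewley, T. and Kohlberg, E. (1976), 'The asymptotic theory of stochastic games', *Mathematics of Operations Research* **1**(3), 197–208.

Bovy, E. M., Suilen, M., Junges, S. and Jansen, N. (2024), 'Imprecise probabilities meet partial observability: Game semantics for robust POMDPs', arXiv:2405.04941.

Chatterjee, K., Lurie, D., Saona, R. and Ziliotto, B. (2026), 'Approximating the uniform value in hidden stochastic games with Doeblin condition', arXiv:2602.06480.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015), 'The reusable holdout: Preserving validity in adaptive data analysis', *Science* **349**, 636–638.

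Feige, U. and Shamir, A. (1992), 'Multi-oracle interactive protocols with constant space verifiers', *Journal of Computer and System Sciences* **44**(2), 259–271.

Gács, P. (2001), 'Reliable cellular automata with self-organization', *Journal of Statistical Physics* **103**, 45–267.

Gensbittel, F. and Renault, J. (2015), 'The value of Markov chain games with incomplete information on both sides', *Mathematics of Operations Research* **40**(4), 820–841.

Gertner, Y., Ishai, Y., Kushilevitz, E. and Malkin, T. (2000), 'Protecting data privacy in private information retrieval schemes', *Journal of Computer and System Sciences* **60**(3), 592–629.

Iyengar, G. N. (2005), 'Robust dynamic programming', *Mathematics of Operations Research* **30**(2), 257–280.

Kitaev, A., Shen, A. and Vyalyi, M. (2002), *Classical and Quantum Computation*, American Mathematical Society.

Lehrer, E., Solan, E. and Solan, O. N. (2016), 'The value functions of Markov decision processes', *Operations Research Letters* **44**(5), 587–591.

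Madani, O., Hanks, S. and Condon, A. (2003), 'On the undecidability of probabilistic planning and related stochastic optimization problems', *Artificial Intelligence* **147**, 5–34.

McDiarmid, C. (1989), 'On the method of bounded differences', *Surveys in Combinatorics*, 148–188.

Nilim, A. and El Ghaoui, L. (2005), 'Robust control of Markov decision processes with uncertain transition matrices', *Operations Research* **53**(5), 780–798.

Rasouli, M. and Saghafian, S. (2018), 'Robust partially observable Markov decision processes', Working paper.

Rosenberg, D., Solan, E. and Vieille, N. (2002), 'Blackwell optimality in Markov decision processes with partial observation', *Annals of Statistics* **30**(4), 1178–1193.

Shearer, J. B. (1985), 'On a problem of Spencer', *Combinatorica* **5**(3), 241–245.

Vigeral, G. (2013), 'A zero-sum stochastic game with compact action sets and no asymptotic value', *Dynamic Games and Applications* **3**(2), 172–186.

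Wiesemann, W., Kuhn, D. and Rustem, B. (2013), 'Robust Markov decision processes', *Mathematics of Operations Research* **38**(1), 153–183.

Ziliotto, B. (2016), 'Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$', *Annals of Probability* **44**(2), 1107–1133.

## Appendix: Proofs

### Proof of Lemma 1

*Step 1: hidden actions.* Let $\bar r\ge\|r\|_\infty$ be a positive rational, and treat $r/\bar r$ as an additional channel without an owner. For each channel, the state contains a sign and a register $(\epsilon,\alpha')$. Here $\epsilon=\pm1$, and $\alpha'$ is an action pair or a start symbol.

Under the action pair $\alpha$, all components are redrawn independently. The new register is $(1,\alpha)$ with probability $\lambda$, and is uniform otherwise. The new sign has mean $\lambda\epsilon h(\alpha',\alpha)$, where $(\epsilon,\alpha')$ is the old register. The owner sees the sign multiplied by an independent sign of mean $\lambda$. The utility is $\bar r\lambda^{-2}$ times the sign of the additional channel. Under $\pi^i$, the signs are uniform and the registers are drawn as if $\alpha=\star_i$.

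Each register affects only one later sign, and a uniform register makes that sign fair. Hence this model is the lagged game with $\kappa=\lambda^3$, with utilities delayed by one period. As $\lambda\to0$, its transition kernel $P$ and its observation kernels tend to uniform, uniformly over the functions $h$.

*Step 2: public actions.* Identify $A$ and $B$ with cyclic groups. Add to the state two keys $z\in A$ and $z^n\in B$, drawn uniformly and independently in every period, including the first. The DM also observes $\hat z$, which equals $z$ with probability $\mu$ and is uniform otherwise. Nature observes $\hat z^n$ in the same way.

On functions of one action, let $\mathsf N=\mu\,\mathrm{Id}+(1-\mu)\,\mathrm{Avg}$. Its inverse fixes constants and has sup-norm at most $2/\mu$. Let $\tilde P$ result from applying $\mathsf N^{-1}$ to $P$ in both action variables. Under public actions $(a,b)$, the original components move according to $\tilde P(\cdot\,|\,s,a-z,b-z^n)$. Choose $\mu$ small and then $\lambda$ small. Then $\tilde P$ is a kernel and the model is $\delta$-uniform.

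Call $a-\hat z$ and $b-\hat z^n$ the intended actions. The errors $\hat z-z$ and $\hat z^n-z^n$ are independent of each other, of the original components, and of everything observed so far. They affect only the current transition. Averaging over them applies $\mathsf N$ in both variables, so the transition given the intended actions is $P$.

Suppose an agent follows a policy of Step 1 and adds his key reading to each action. His public actions are then independent uniform variables, independent of his intended actions. They give the opponent only a source of randomness. Each agent can therefore guarantee the value of Step 1. ∎

### Proof of Lemma 2

Multiply a channel output by the indicator that a given probe was executed, and normalize. This gives a bounded unbiased estimator of that probe. Estimators for different channels or disjoint periods are independent. Hence a product of $m$ probes, on disjoint periods within each channel, has an unbiased estimator bounded by $2^{O(m)}$.

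Let $c_0,\dots,c_m$ be the run in (W1). Whatever the work symbols are,
$$\theta_t=(\theta_t-[c_0])+\sum_{l<m}([c_l]-[c_{l+1}])+[c_m].$$
Insert into each middle term the indicator of its guard, and call the resulting sum $\Psi$. Each of its $2^{O(|w|)}$ terms is a product of $O(|w|)$ work probes on disjoint periods. If $w$ occurs at $t$, all guards hold and $\Psi=\theta_t$. Writing $\mathbf 1$ for the indicator of this occurrence, we obtain
$$\bar\theta(I)\,\mathbf 1=\Psi\,\mathbf 1+(\bar\theta(I)-\theta_t)\,\mathbf 1 .$$

The indicator $\mathbf 1$ is a product, over at most $|w|$ periods, of linear combinations of data probes. The difference $\bar\theta(I)-\theta_t$ is a combination, with coefficients in $[-1,1]$, of the increments $\theta_{t'}-\theta_{t'-1}$ for $t'\in W$. Each increment is a function of $\omega_{t'}$. Expanding proves the first assertion. The second follows in the same way, because $\theta_t1\{t\text{ is a switch}\}$ is itself a function of $\omega_t$. ∎

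### Proof of Lemma 3

Condition on the honest data, and put $L=2^k$. No pattern (P0) occurs, since $x_t=x'_{t+2^\ell}$ for all $t\equiv\ell\pmod{2\ell}$. No pattern (P1), (P3), or (P4) occurs either. Thus every code in $\mathcal L$ that occurs has length at least $L$.

Call a configuration *safe* if no run leads from it to an alarm configuration of length less than $L$. By (W2), configurations in a writing state are safe, and so are their successors. Every other configuration has at most one successor. Hence, whenever a rule takes $c$ to $c'$, either both are safe or neither is.

*A random family of configurations.* For $V\subset[1,T]$, let
$$\Xi(V)=\sum_{\mathcal D}\prod_{c\in\mathcal D}(-K^{-|c|}),$$
where $\mathcal D$ ranges over families of disjoint configurations inside $V$. For $t\in V$,
$$\Xi(V)=\Xi(V\setminus t)-\sum_{c\ni t}K^{-|c|}\,\Xi(V\setminus c).$$
We claim that $\Xi(V)\ge\Xi(V\setminus t)/2>0$. By induction on $|V|$, we have $\Xi(V\setminus c)\le2^{|c|-1}\Xi(V\setminus t)$. The claim follows because $\sum_{c\ni t}K^{-|c|}2^{|c|-1}\le\frac12\sum_ll\,4^{-l}<\frac12$.

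Give each family $\mathcal C$ of disjoint configurations in $[1,T]$ the weight
$$\Xi\big([1,T]\setminus\textstyle\bigcup\mathcal C\big)\prod_{c\in\mathcal C}K^{-|c|}.$$
By inclusion–exclusion, these weights form a probability distribution with $\Pr(\mathcal C\supset\mathcal D)=\prod_{c\in\mathcal D}K^{-|c|}$ for every disjoint family $\mathcal D$.

The agent draws $\mathcal C$. On each safe $c\in\mathcal C$ he writes the letters of $c$, with signs drawn uniformly subject to having product $\theta$. Elsewhere he writes $0$. The signs on a nonempty proper part of a configuration have a product of mean zero, and links make decompositions into configurations unique. Therefore
$$E\big([\gamma]\mid\text{data}\big)=\begin{cases}\theta^m&\text{if }\gamma\text{ is a disjoint union of }m\text{ safe configurations},\\0&\text{otherwise.}\end{cases}\tag{2}$$

*The opponent's view.* An alarm letter is written only if $\mathcal C$ contains a configuration of length at least $L$. This has probability at most $T\sum_{l\ge L}8^{-l}\le T2^{-L}$. It therefore suffices to show that the opponent's view is independent of $\theta$ when all alarm probes are replaced by zero.

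After this replacement, every nonempty product of work probes on disjoint periods has conditional mean zero:

- If it contains an alarm probe, it is zero.
- If it contains only body probes, it has no head, and (2) applies.
- If it contains the start probe, expand the other factors into terms $[\gamma]$. The two resulting terms cancel by (2), since *start* is a safe configuration.
- If it contains a rule probe, either the guard fails and the product is zero, or we expand likewise. The word $\gamma\cup\rho$ is a disjoint union of configurations if and only if $\gamma\cup\rho'$ is. The two unions differ by one step of one configuration, which preserves safety. The terms again cancel.

Fix a pure policy of the opponent and a sequence of her outputs. These determine her probes and flags. The probability of the sequence is the expectation of a product of factors $(1\pm\kappa h)/2$.

The flag factors are independent of $\theta$, the tuples, and the work symbols. Given the data, the product of the work factors averages to a constant. The test and read factors involve deterministic reports and at most four coordinates of each independently drawn tuple. Four coordinates of such a tuple are uniform whatever $\theta$ is. Hence the probability does not depend on $\theta$. ∎

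### Proof of Lemma 4

*Step 1: reduction.* It suffices to construct a guess with $E[\hat\theta_{n+1}\theta_{n+1}]\ge\eta$ when $Z_n\ge T^{0.7}$ and $T$ is large.

Indeed, the read channel gives an unbiased estimator $\hat Z_n$ of $Z_n$. Its variance is at most $T^{1+o(1)}$, since the number of terms per period, their sizes, and their range of dependence are all $T^{o(1)}$. Let $\chi(z)=\min\{1,(z-1)_+\}$. The auditor follows the constructed guess with probability $\chi(\hat Z_n/T^{0.7})$, and otherwise tosses a fair coin. This probability differs from $\chi(Z_n/T^{0.7})$ by $o(1)$ in mean, which gives the lemma.

Assume from now on that $Z_n\ge T^{0.7}$, so that $n\ge T^{0.69}$. Write $\varphi^*=(\theta^*,\iota^*)$ for the phase on $(n-N_0,n+1]$.

*Step 2: scales.* Let $\ell_0$ be a power of two, and put
$$\ell_{j+1}=\ell_j^3,\qquad m_j=2^{\ell_j},\qquad N_j=m_j^3/2,\qquad C_j=N_j/N_{j-1}.$$
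All estimates below hold once $\ell_0$ exceeds a computable threshold. Let $J\ge1$ be the least index with $m_J\ge(\log T)^6$. Then $N_J=T^{o(1)}$.

For $j\le J$, partition $(-\infty,n]$ into *blocks of scale $j$*, each of length $N_j$. A block of scale $j\ge1$ has $C_j$ children of scale $j-1$. Let $R(I)$ be the right neighbor of a block $I$. A block $I$ of scale $j$ is *early* if $\min I\le N_j$.

For a phase $\varphi$, call a block of scale 0 *$\varphi$-good* if at most a fraction $m_0^{-1/10}$ of its periods have another phase. Call a block of scale $j\ge1$ *$\varphi$-good* if at most a fraction $m_j^{-1/10}$ of its children are not $\varphi$-good. Induction gives two facts about the fraction of periods with a phase other than $\varphi$:

- In a $\varphi$-good block, it is at most $\sum_jm_j^{-1/10}\le1/4$.
- In any other block of scale $j$, it exceeds $\prod_{j'\le j}m_{j'}^{-1/10}\ge m_j^{-1/5}$.

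"Good" will mean $\varphi^*$-good. A good block $I$ has $\theta^*\bar\theta(I)\ge1/2$.

*Step 3: tests.* Let $I$ be a block of scale $j$ that is not early and has a right neighbor. Write $W=I\cup R(I)$, $\ell=\ell_j$, and $m=m_j$. Define
$$\Delta(I)=\#\{\text{switches in }W\}+\sum_{l\in\{\ell,2\ell\}}\ \min_{a\bmod 2l}\ \sum_{\substack{t\equiv a\\ t,\,t+2^l\in W}}\Big(1\{\iota_t\ne\iota_{t+2^l}\}+\sum_{e=1}^51\{x^e_t\ne x'^e_{t+2^l}\}\Big).$$

**Claim.** *If $\Delta(I)\le2m^{7/4}$ and $R(I)$ is good, then $I$ is good.*

Let $E_d$ count the pairs $(t,t+d)$ in $W$ with different phases. Clearly $E_1\le\Delta(I)$. Now let $d=2^l\in\{m,m^2\}$. Each pair $(t,t+d)$ in $W$ is at distance less than $2l$ from such a pair $(t',t'+d)$ in the minimizing class. If $\varphi_t\ne\varphi_{t+d}$, then either $\varphi_{t'}\ne\varphi_{t'+d}$, which contributes to $\Delta(I)$, or a switch separates $t$ from $t'$ or $t+d$ from $t'+d$. Hence $E_d\le16\ell\Delta(I)$.

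View $W$ as an $m\times m\times m$ grid, using digits in base $m$. Two independent uniform points are joined by changing one digit at a time. This path uses three lines, each uniform among the $m^2$ lines in its direction. At most $E_d$ lines in direction $d$ have nonconstant phase. So the two points have different phases with probability at most
$$(E_1+E_m+E_{m^2})/m^2\le66\,\ell\,m^{-1/4}.$$
Thus a single phase $\varphi$ occupies all but a fraction $132\,\ell\,m^{-1/4}\le m^{-1/5}$ of each of $I$ and $R(I)$. Both blocks are $\varphi$-good, which forces $\varphi=\varphi^*$. This proves the claim.

To *test* $I$, replace each indicator in $\Delta(I)$ by its unbiased estimator from the test channel. Add an independent variable with density $e^{-|z|/m}/(2m)$. The block *fails* if the result exceeds $m^{7/4}$, and *passes* otherwise. The test is *wrong* if $I$ fails while $\Delta(I)=0$, or passes while $\Delta(I)>2m^{7/4}$.

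Each of the $6\ell+1$ estimated sums is a function of $m^3$ independent variables, namely the probe and output in each period. Changing one variable changes it by $O(1)$. The bounded differences inequality (McDiarmid 1989) bounds the probability of a deviation above $m^{7/4}/6$ by $2\exp(-\Omega(m^{1/2}))$. The added variable exceeds $m^{7/4}/2$ in absolute value with probability $\exp(-m^{3/4}/2)$. Hence a given test is wrong with probability at most $\exp(-m^{1/3})$.

*Step 4: readings.* Let $D(I)$ be the number of switches in $W$ plus
$$\sum_{l\in\{\ell,2\ell\}}\ \prod_{a\bmod2l}\#\{(t,e):t\equiv a,\ \ t,t+2^l\in W,\ \ x_t^e\ne x'^e_{t+2^l}\}.$$
If $\Delta(I)>0$, then $D(I)\ge1$, since labels are constant on $W$ when it has no switch. The products expand into $2^{O(\ell^2)}$ indicators of patterns (P0) at the right end of $W$, with codes of length $O(\ell^2)$.

Lemma 2 gives an unbiased estimator $Y_I$ of $\bar\theta(R(I))D(I)$ with
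$$|Y_I|\le\Lambda_j:=2^{C\ell_j^2},$$
where $C$ is a sufficiently large integer independent of $\ell_0$. It uses only the read and work channels on $I$ and its two neighbors. Put $M_0=1$, and $M_j=\Lambda_j^4$ for $j\ge1$.

*Step 5: the scan.* For a block $I$ of scale $j$, the procedure Cross$(I)$ is as follows.

1. If Cross$(I)$ has been called before, return.
2. If $I$ is not early, test it. If it passes, return. If it fails, *record* it, and halt the scan if $M_j$ blocks of scale $j$ are now recorded.
3. If $j=0$, halt the scan. In this case $I$ is early.
4. Draw an independent integer $X\ge0$ with $\Pr(X\ge a)=(1-\varrho_j)^a$, where $\varrho_j=m_j^{1/20}/C_j$. If $X\ge C_j$, halt the scan. Otherwise, moving from right to left, call Cross on the $X$ leftmost children of $R(I)$ and then on all children of $I$. Return.

The scan first treats $j=1,\dots,J$ in turn. For each $j$, it calls Cross on all children but the rightmost of the scale-$j$ block ending at $n$, from right to left. It then calls Cross on the remaining blocks of scale $J$, from right to left.

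A call on a block containing a period $\le0$ never returns. Hence the scan halts, every called block has $R(I)\subset[1,n]$, and at most two early blocks of each scale are called.

A *fault* is one of the following events:

- (F1) a performed test is wrong;
- (F2) a draw gives $X\ge C_j$;
- (F3) a draw gives $X<C_j$, and the $(X+1)$-th child of $R(I)$ from the left is not good.

**Invariant.** *Before the first fault, every called block has a good right neighbor, and every block whose call returns is good.*

This follows by induction along the scan. The scale-0 block ending at $n$ is good by assumption. The first block called in item 4 has a good right neighbor because (F3) has not occurred. Each later one is preceded by a returned call on its right neighbor. A passing block is good by the claim. Finally, a block with only good children is good, which also covers the blocks ending at $n$.

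*Step 6: faults are rare.* For $j<J$, the number of scale-$j$ blocks called is at most
$$Q_j=2C_{j+1}(M_{j+1}+3)=2^{O(\ell_j^6)}.$$
For $j=J$, it is at most $Q_J=T\le2^{m_J^{1/6}}$.

*(F1).* Let $\mathcal B_j$ consist of the first $Q_j$ distinct scale-$j$ blocks that would be called if every call at scale $j$ returned at once. It contains all scale-$j$ blocks actually tested. It depends only on the draws $X$ and the test results at higher scales.

Fix a block $I$ of scale $j$, and change the test-channel variables on $I\cup R(I)$ arbitrarily. At each higher scale, at most three estimated scores change, each by $O(m_j^3)$. Because of the added noise, the probability of any vector of higher-scale test results changes by a factor of at most
$$\exp\Big(O\Big(m_j^3\sum_{j'>j}1/m_{j'}\Big)\Big)\le2 .$$
Consequently,
$$\Pr(I\in\mathcal B_j\text{ and its test is wrong})\le2\Pr(I\in\mathcal B_j)\exp(-m_j^{1/3}).$$
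Summing over $I$ and $j$, fault (F1) has probability at most $\sum_j2Q_j\exp(-m_j^{1/3})$.

*(F2).* There are at most $M_j+2$ draws at scale $j$. So this fault has probability at most $\sum_{j\ge1}(M_j+2)\exp(-m_j^{1/20})$.

*(F3).* Consider a draw at scale $j$ before any fault, and condition on the course of the scan so far. Since $R(I)$ is good, at most $m_j^{-1/10}C_j$ of its children are not good. If there are none, (F3) cannot occur at this draw. Otherwise, let the leftmost one have position $a+1$. Each value of $X$ that is at least $a$ has probability at most $\varrho_j\Pr(X\ge a)$. Hence this draw causes (F3) with probability at most
$$m_j^{-1/20}\Pr(X\ge a).$$

If $X\ge a$, then either a fault occurs at once or that child is among those to be crossed. By the invariant, a fault or a halt then occurs before Cross$(I)$ returns. Calls at one scale are not nested, so this event happens for at most one such draw at scale $j$. Summing over draws, the first fault is of type (F3) with probability at most $\sum_{j\ge1}m_j^{-1/20}$.

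Since $m_1=2^{\ell_0^3}$ and $\Lambda_0=2^{C\ell_0^2}$, the three bounds add up to at most $1/(16\Lambda_0)$ for large $\ell_0$.

*Step 7: the guess.* The read and work channels are independent of the scan. Condition on a scan without faults. Every recorded block then has $\theta^*EY_I\ge1/2$. There are three ways to halt.

*A block $I$ of scale 0 is recorded.* Guess a sign with mean $Y_I/\Lambda_0$. Its correlation with $\theta^*$ is at least $1/(2\Lambda_0)$.

*The scan records $M_j$ blocks of a scale $j\ge1$.* Guess the sign of the sum of their $Y_I$. Multiplied by $\theta^*$, this sum has mean at least $M_j/2$ and variance at most $5M_j\Lambda_j^2$. By Chebyshev's inequality, the guess is wrong with probability at most $20/\Lambda_j^2\le1/4$.

*The scan reaches an early block $I$ of scale 0.* Then $R(I)\subset[1,3N_0]$ is good. This halt occurs only inside a call on an early block of scale $J$, so all blocks of scale $J$ that are not early are good.

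Let $Y$ be the sum of the estimators of $\bar\theta(I')1\{w\text{ occurs at }t\}$, over these blocks $I'$, all $t\in I'$, and all $w\in\mathcal W_T$. Its variance is at most $T^{1+o(1)}$, and $\theta^*EY$ is at least half the number of these occurrences. Let $Y'$ estimate $\bar\theta(R(I))$ times the number of switches in $[1,3N_0]$. By Lemma 2, $|Y'|\le\Lambda_0$. The variables $Y$ and $Y'$ use disjoint periods and are independent.

Guess the sign of $Y$ if $|Y|\ge T^{0.6}$, and otherwise guess a sign with mean $Y'/\Lambda_0$. The probability of using $Y$ with the wrong sign is $o(1)$.

- If $\iota^*=i$, every good block containing a wrong label also contains a pattern (P1). The number of occurrences is thus at least $Z_n/(2N_J)-T^{o(1)}\ge T^{0.69}$. The guess is right with probability $1-o(1)$.
- If $\iota^*\ne i$, then $R(I)$ contains a wrong label, so $[1,3N_0]$ contains a switch. Hence $\theta^*EY'\ge1/2$, and the correlation is at least $1/(2\Lambda_0)-o(1)$.

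If the scan halts in item 4, guess arbitrarily. Allowing for faults, the overall correlation with $\theta^*$ is at least $\eta:=1/(4\Lambda_0)$ for large $T$. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to analyze the lagged game with utility (1), started at $\star_i$. Fix a large $T$ and let $k=\lfloor\log\log T\rfloor+3$, so that $4\log T<2^k\le8\log T$.

Choose integers $\nu=\nu(T)\to\infty$ so slowly that three conditions hold: $\nu\le k/2$; the integers $G_\iota(j)$ with $j\le k+\nu$ are computed in space $o(2^k)$; and
$$\max_{|j-k|\le\nu}|G_i(j)/j-F_i(k)|\to0 .$$
Let $\mathcal W_T$ contain one shortest code in $\mathcal L$ for each of the following patterns with least offset 0:

- all patterns (P1);
- patterns (P2) of level at most $k-\nu$;
- patterns (P3) of level in $(k-\nu,k+\nu]$;
- patterns (P4) with $j=k-\nu$ or $j=k+\nu$.

These codes have length $o(\log T)$ and offsets at most $(\log T)^2$.

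*The DM's policy.* He is honest at level $k$, chooses work symbols as in Lemma 3, and audits as in Lemma 4. At each tick, he sets his flag to the sign of the sum of the last $2^k-1$ outputs of his flag channel. We show that, against every policy of nature and uniformly for $n\le T$,
$$E\sum_{t\le n}r_t\ge n\,(F_i(k)-o(1))-T^{0.8}.\tag{3}$$

*The audit terms.* The DM never switches, so Lemma 3 gives $|EA^n_t|\le2T^{-3}$.

His probes and the noise in his test, read, and work channels affect only his guesses, and guesses affect no channel. This randomness is therefore independent of nature's action sequence, and Lemma 4 applies conditionally on that sequence.

Let $n^*$ be the first period with $Z_{n^*}\ge2T^{0.7}$, or $\infty$ if there is none. Put $n'=\min\{n,n^*\}$. A switch excludes at most $N_0$ guesses from Lemma 4. Each loses at most 2, which the term $2N_0$ in $A_t$ repays. Thus
$$\frac2\eta\,E\sum_{t\le n}(A_t-A_t^n)\ge2E(n-n')-o(1)\,n .$$
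The last term of (1) is at least $-1$ in each period after $n'$, and $F_i(k)\le1$. It remains to show that this term averages $F_i(k)+o(1)$ on $[1,n']$, apart from $o(1)\,n+T^{0.7+o(1)}$ periods in expectation.

*The claims.* Call a period in $[1,n']$ *clean* if its distance from 1, from $n'$, and from every period counted in $Z_{n'}$ exceeds $2(\log T)^2$. All but $T^{0.7+o(1)}$ periods are clean.

Within distance $(\log T)^2$ of a clean period $t$, nature uses the label $i$, all her claims have level above $k-\nu$, and those of level at most $k+\nu$ are true. In particular, there are $k-\nu$ consecutive nonzero claim symbols within distance $2k$ of $t$. By (P4), she has at most one tick within distance $2^{k-\nu-2}$ of $t$.

Call $t$ *long* if it belongs to a string of $k+\nu$ consecutive nonzero claim symbols of nature. If $t$ is clean and long, (P4) allows her at most one tick within distance $2^{k+\nu-2}$ of $t$.

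Cut $[1,n']$ into cells of length $k^2$, and discard three kinds of cells.

1. Cells that are incomplete or contain a period that is not clean. These cover $T^{0.7+o(1)}$ periods.
2. Other cells containing a tick of either agent. These cover $O(k^2+k^2n\,2^{\nu-k})$ periods.
3. Other cells containing a long period $t$ at which the flags differ.

For a cell of the third kind, there are two possibilities. First, nature may have ticked within distance $2^{k+1}$ of $t$. That tick is at least $2^{k+\nu-3}$ away from her other ticks, so such cells cover $O(2^k+n2^{-\nu})$ periods. Otherwise, the DM's latest estimate of her flag was wrong although the flag stayed constant. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-\Omega(2^k))$ for each estimate. Such cells cover $o(1)\,n$ periods in expectation.

In every remaining cell, both flags are constant. If they agree, the last term of (1) runs through the DM's true claims of level $k$. If they differ, the cell has no long period, so this term runs through true claims of nature with levels within $\nu$ of $k$.

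A true claim of such a level $j$, together with one zero, has average $G_i(j)/(j+1)=F_i(k)+o(1)$. Claims cut by the ends of a cell occupy only $O(k)$ of its $k^2$ periods. This proves (3).

*Conclusion.* Nature can use the same policy, setting her flag opposite to her estimate of the DM's flag. The same argument shows that she guarantees
$$E\sum_{t\le n}r_t\le n\,(F_i(k)+o(1))+T^{0.8}\qquad(n\le T).$$
Taking $n=T$ gives $v_T=F_i(k)+o(1)$.

For discounting, take $T=\lceil(1-\beta)^{-10/9}\rceil$ and use
$$(1-\beta)\sum_t\beta^{t-1}r_t=(1-\beta)^2\sum_n\beta^{n-1}\sum_{t\le n}r_t .$$
The terms with $n>T$ contribute $o(1)$, and $(1-\beta)T^{0.8}\to0$. Hence $v^\beta=F_i(k)+o(1)$.

In both cases, $k$ differs from the index in the theorem by a bounded amount, and the increments of $F_i$ vanish. Finally, the walker, $\kappa$, $N_0$, and $\eta$ are computable from the input, and hence so is the model. ∎

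### Proof of Theorem 2

Clearly (b) implies (a).

Assume (a). Write $v_T$ for the vector of values, and let $T_j$ be the least $T$ with $n(T)=j$. Then $\zeta_j=v_{T_j}+o(1)$ and $\zeta_{j-1}=v_{T_j-1}+o(1)$. The sequence $(v_{T_j})$ is bounded, rational, and computable, and $v_{T_j}-v_{T_j-1}\to0$. This gives (c).

Assume (c). By rescaling utilities, we may suppose that every $\tilde\zeta_n$ lies in $[-1,1]^p$. Run a program that prints $\tilde\zeta_1,\tilde\zeta_2,\dots$ in order. Let $\psi(k)$ be the number of terms completed in $k$ steps, or 1 if there are none. Then $\psi$ is a computable nondecreasing surjection.

The vector $F(k)=\tilde\zeta_{\psi(k)}$ has vanishing increments, and $\lfloor kF_i(k)\rfloor$ is computable in space polynomial in $k$. Theorem 1 gives (b), with $n(T)=\psi(\lfloor\log\log T\rfloor)$ for $T\ge4$ and $n(T)=1$ otherwise. ∎

### Proof of Theorem 3

(a) The sequence $v_T(\pi)$ is computable and rational, which gives necessity. Conversely, a convergent computable rational sequence satisfies condition (c) of Theorem 2, and tracing preserves its limit.

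(b) The Cauchy condition for a computable rational sequence is a $\Pi^0_3$ statement. For hardness, consider a statement $\forall j\,\exists a\,\forall b\ \mathcal R(j,a,b)$ with $\mathcal R$ decidable.

Visit every $j$ infinitely often, maintaining for each a candidate $a$ that starts at 0. At the $s$-th visit to $j$, check $\mathcal R(j,a,b)$ for all $b\le s$. If some check fails, increase $a$ by one and print $2^{-j}$. In either case, then print 0. The printed sequence converges if and only if each candidate changes finitely often, that is, if and only if the statement is true.

Insert $n$ equally spaced points between the $n$-th and $(n+1)$-th terms. The increments now vanish, and convergence is unaffected. The construction in the proof of Theorem 2 effectively produces a $\delta$-uniform RPOMDP tracing this sequence. Its values converge if and only if the statement is true. ∎
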